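# The Approximability of Maximum k-Subset Intersection When Few Elements Are Missed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Maximum $k$-Subset Intersection (MSI) problem asks for $k$ out of $m$ given subsets of an $n$-element set whose intersection is as large as possible. Xavier [15] showed that it is hard to approximate. We study instances whose optimum misses at most $u$ elements. A simple polynomial time algorithm finds $k$ subsets sharing at least $\lfloor n/(2u)\rfloor-1$ elements. Assuming the randomized Exponential Time Hypothesis, we prove that this is optimal up to a factor $n^{\epsilon}$ for $u=n^\gamma$ and every fixed $0<\gamma<1$. Under the same hypothesis, Minimum $k$-Union cannot be approximated within $n^{1-\epsilon}$, nor within any fixed polynomial of its optimum. The hard instances have up to $2^{(\log n)^{1+\delta}}$ subsets, for any fixed $\delta>0$, so the ratios are polynomial in $n$ but not in the input size.

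**Key Words:** Approximation algorithms, Subset Intersection, Minimum $k$-Union, Exponential Time Hypothesis

## 1 Introduction

An instance of the MSI problem consists of subsets $S_1,\dots,S_m$, not necessarily distinct, of a set $\mathcal E$ of $n$ elements, and an integer $k$. Its optimum $\mathrm{OPT}$ is the largest size of an intersection of $k$ of the subsets. Counting the missed elements instead, and complementing the subsets, gives the Minimum $k$-Union (MkU) problem: choose $k$ sets with the smallest union.

Answering a question of Clifford and Popa [4], Xavier [15] transferred to MSI the hardness of Maximum Edge Biclique proved by Ambühl et al. [1]. This excludes some polynomial ratio unless SAT has probabilistic subexponential algorithms. With the result of Manurangsi [13], the same reduction excludes the ratio $n^{1-\epsilon}$ under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Lin [11] proved parameterized inapproximability.

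These results leave open what can be found when some $k$ subsets share almost all elements. In the biclustering applications described in [15], this is the case of a group of individuals that has nearly every interest in common. It is also the case that matters for MkU. Chlamtáč, Dinitz and Makarychev [3] gave an $O(m^{1/4+\epsilon})$-approximation for MkU. They considered guarantees in terms of $n$ as well, and ruled them out under an average-case conjecture about random hypergraphs. The best published lower bound from a worst-case assumption that we know is $n^{1/(\log\log n)^{O(1)}}$. It follows from Manurangsi's theorem on Densest $k$-Subgraph [12] under the Exponential Time Hypothesis (ETH).

We use the following assumption, which follows from randomized ETH by sparsification [9]. It is stronger than the assumption in [15].

**Hypothesis (H).** For some $\delta_0>0$, no bounded-error probabilistic algorithm decides 3SAT with $N$ clauses in time $2^{O(N^{2/3+\delta_0})}$.

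We show that if $\mathrm{OPT}\ge n-n^\gamma$, then $\Omega(n^{1-\gamma})$ common elements can be found in polynomial time, while under (H) $n^{1-\gamma+\epsilon}$ cannot. In particular, under (H) the trivial ratio $n$ for MkU has the optimal exponent. In our instances $m$ is slightly superpolynomial in $n$, and we do not determine the best ratio in terms of $m$.

The reduction stores an assignment of $N$ bits in a difference operator that acts on a space of dimension about $N^{2/3}$. Satisfiability then becomes the existence of a subspace whose images under some explicit linear maps are all small. To pass from subspaces to arbitrary sets we use the polynomial Freiman–Ruzsa theorem.

Let $\mathbf H$ and $\mathbf I$ denote entropy and mutual information in bits, and let $U_W$ be uniform on a subspace $W$. For random variables in $\mathbb F_2^s$ put $\rho[X;Y]=\mathbf H(X'+Y')-\frac12\mathbf H(X)-\frac12\mathbf H(Y)$, where $X',Y'$ are independent copies of $X,Y$. The next statement is Lemma A.2 of [6] followed by its Theorem 1.8.

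**Theorem 1 (Gowers, Green, Manners and Tao [6])** *Let $X,Y$ be jointly distributed in $\mathbb F_2^s$ and let $Z=X+Y$. There are subspaces $W_z$ such that*
$$\mathbb E_{z\sim Z}\ \rho[(X\mid Z=z);U_{W_z}]\le 11\big(3\,\mathbf I(X:Y)+2\mathbf H(Z)-\mathbf H(X)-\mathbf H(Y)\big).$$

Several other ideas come from earlier work. Lemma 4 is a version of the flat extension argument of Curto and Fialkow [5]. Guruswami, Ren and Tang [8] obtain rank gaps over finite fields from moment matrices, and the last step of Theorem 5 is of that kind. Evaluation along geometric progressions follows the folded Wronskians of Guruswami and Kopparty [7]. Rounding almost invariant subspaces is studied in [10], and conditioning to reduce correlation is used in [14].

Section 2 gives the algorithm. Section 3 reduces 3SAT to a rank problem over a division ring, and Section 4 reduces that to a problem about subspaces. Section 5 derives the inapproximability of MSI and MkU.

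## 2 Algorithmic Result

This section proves the upper bound. If $u$ is unknown, one can try all its values.

**Theorem 2** *Given an MSI instance and an integer $u\ge1$ with $\mathrm{OPT}\ge n-u$, one can find in polynomial time $k$ subsets sharing at least $\lfloor n/(2u)\rfloor-1$ elements.*

**Proof.** The claim is trivial if $n<4u$. Otherwise run Algorithm 1.

**Algorithm 1**

1. Discard every subset that misses more than $u$ elements.
2. Find $x_i,y_e\in[0,1]$ with $\sum_i x_i=k$, $\sum_e y_e\le u$, and $x_i\le y_e$ whenever $e\notin S_i$.
3. Let $A=\{i:x_i\ge 1/2\}$, let $B$ be the other remaining indices, and let $I=\mathcal E\cap\bigcap_{i\in A}S_i$.
4. If $|A|\ge k$, return $k$ members of $A$.
5. Let $J$ be the $\lfloor |I|/(2u)\rfloor$ elements of $I$ missed by the fewest members of $B$.
6. Return $A$ and $k-|A|$ members of $B$ that contain $J$.

An optimal solution shows that Step 2 is feasible. Every $e\notin I$ has $y_e\ge1/2$, so $|I|\ge n-2u$. If $|A|<k$, then $\sum_{i\in B}x_i\ge k-|A|$, and so $|B|\ge2(k-|A|)$. At most $|J|\cdot u|B|/|I|\le|B|/2$ members of $B$ miss an element of $J$. Hence Step 6 can be carried out, and $|J|\ge\lfloor n/(2u)\rfloor-1$. ∎

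## 3 Hardness Result for a Rank Problem

This section encodes 3SAT as a gap problem about matrices over a division ring. Fix a positive integer $\nu$, and put $d=2\nu$ and $\mu=3\nu$. The number $N$ of clauses is assumed large. Constants hidden in $O(\cdot)$ may depend on all fixed parameters.

**Lemma 3** *A 3CNF formula can be converted in polynomial time into a system of the following form, solvable exactly when the formula is satisfiable. Here $D=\Theta(N^{1/\mu})$ and $P=\mathbb Z_D^\mu$.*

- *There are $O(D)$ arrays $z_h:P\to\mathbb F_2$, $h\ge 1$. Some have prescribed values $\bar z_h$, including $\bar z_1\equiv1$.*
- *There are $O(D)$ equations, each required at every $p\in P$. Each sets to zero a sum of $O(D)$ terms $z_h(p)z_{h'}(p+s)$, where $s$ has at most one nonzero coordinate.*
- *The equations include $z_h(p)^2+z_h(p)z_1(p)=0$ for every $h$.*

**Proof.** Let $D$ be the least multiple of 3 with $D^\mu\ge3N$. Repeat clauses until the occurrences of literals can be identified with $P$. Let $\pi$ be a permutation whose cycles are the clauses, and $\pi'$ one whose cycles are the occurrences of each variable. Let $z(p)$ be the value of the variable at $p$. Adding a prescribed array to $z$ gives the indicator $y$ of the false literals. The formula is satisfied when $z\circ\pi'=z$ and $y\cdot(y\circ\pi)\cdot(y\circ\pi^2)=0$.

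By Beneš routing [2], that is, by repeated bipartite edge colouring, every permutation of $P$ factors efficiently into $2\mu-1$ permutations that each change only one fixed coordinate. For such a factor $\tau$ we have $z(\tau(p))=\sum_s 1_{\tau(p)=p+s}\,z(p+s)$, a sum of $D$ terms with prescribed coefficient arrays. Introduce an array for each intermediate result, multiply linear terms by $z_1$, and add the equations of the last item. ∎

All vector spaces over a division ring are left vector spaces, and rank means the dimension of the row space.

**Lemma 4** *Give each letter of an alphabet length 0 or 1. Let $\varphi$ map the words of length at most $2r+4$ to a division ring $K$, and put $H_s=(\varphi(uu'))_{|u|,|u'|\le s}$. Suppose that $H_r$ and $H_{r+2}$ have the same finite rank. Let $R$ be the row space of $H_{r+2}$ and $[u]$ the row of $u$.*

*Then the letters act on $R$ from the right by $K$-linear maps, with $[u]u'=[uu']$ whenever $|uu'|\le r+2$. If central elements $\alpha_i$ and words $w_i$ of length at most 2 satisfy $\sum_i\alpha_i\varphi(uw_iu')=0$ for all $|u|,|u'|\le r$, then $\sum_i\alpha_iw_i$ acts as zero.*

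**Proof.** Call a word short if its length is at most $r$. By the equality of ranks, the short rows span $R$, and a vector of $R$ is determined by its entries in the short columns.

Let $x$ be a letter, and suppose that $\sum k_u[u]=0$, where every $|ux|\le r+2$. The entry of $\sum k_u[ux]$ at a short column $u'$ is the entry of $\sum k_u[u]$ at $xu'$. Hence $\sum k_u[ux]=0$, and $[u]\mapsto[ux]$ defines a linear map. For the last claim, $\sum_i\alpha_i[uw_i]$ vanishes in the short columns for every short $u$. ∎

Let $F$ be the smallest field of characteristic 2 with $|F|\ge D^{d+2}$, and let $\lambda$ generate $F^*$. Let $\mathcal D$ be the $F$-algebra with invertible *generators* $T_1,\dots,T_d,\sigma_1,\dots,\sigma_d$, where $\sigma_lT_l=\lambda T_l\sigma_l$ and all other pairs commute. It is an iterated skew Laurent polynomial ring, hence a Noetherian domain, and has a division ring of fractions $K$. A basis of $\mathcal D$ is given by the *monomials*
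$$[i,e,i']=\sigma_1^{i_1}\cdots\sigma_\nu^{i_\nu}\;T^e\;\sigma_{\nu+1}^{i'_1}\cdots\sigma_{2\nu}^{i'_\nu},\qquad i,i'\in\mathbb Z^\nu,\ e\in\mathbb Z^{d}.$$
The *height* of an element is the largest absolute value of an exponent in it.

For a generator $X$, the conjugation $\mathrm{Ad}_X(M)=XMX^{-1}$ multiplies a monomial by $\lambda^{\pm t}$, where $t$ is its exponent at the generator paired with $X$. These conjugations commute. Monomials with exponents in $[0,2D)$ have distinct tuples of eigenvalues.

A *rank instance* consists of an $F$-space $\mathcal N$, a list of relations $(\eta',\beta,\eta)\in\mathcal N\times\mathcal D\times\mathcal N$, and a list of matrices with entries $(g,\eta)\in\mathcal D\times\mathcal N$. An $F$-linear map $\varphi$ from $\mathcal N$ to a left $\mathcal D$-module is *admissible* if $\varphi(\eta')=\beta\varphi(\eta)$ for every listed relation. It maps a matrix entry $(g,\eta)$ to $g\varphi(\eta)$.

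**Theorem 5** *For every integer $\kappa\ge1$ there is a constant $c$, independent of $\nu$, with the following property. From a 3CNF formula one can compute in polynomial time a rank instance with $\dim\mathcal N=O(D^c)$, matrices of size $(\kappa+1)\times(\kappa+1)$, and all $\beta,g$ of height $O(D)$, such that:*

*(a) If the formula is satisfiable, some admissible $\varphi^*:\mathcal N\to\mathcal D$ takes the value 1 and maps every listed matrix to one of the form $(r_ac_{a'})_{a,a'}$. The elements $r_a,c_{a'}\in\mathcal D$ and all values of $\varphi^*$ have height $O(D)$.*

*(b) If some nonzero admissible $\varphi:\mathcal N\to K$ maps every listed matrix to one of rank at most $\kappa$, the formula is satisfiable.*

**Proof.** Put
$$L=6\kappa,\qquad \kappa_1=\kappa(L+1),\qquad \Lambda=6(\kappa+1)\kappa_1,\qquad c=(7+\Lambda)L.$$
Apply Lemma 3. Let $\mathcal A$ be the free noncommutative $F$-algebra on the variables $z_h(p)$ and one more variable $z_0$. Let $\mathcal Q$ be its graded quotient by all commutators, the quadratic equations, and the forms $z_h(p)-\bar z_h(p)z_0$ for the prescribed arrays. The degree of an element of $\mathcal D\otimes\mathcal A$ means its degree in these variables.

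Identify $\mathbb Z_D$ with any $D$ elements of $F$. Let $\chi_p\in F[Y_1,\dots,Y_\mu]$ be the Lagrange polynomials of the grid $P$. Put $f_0=z_0$ and $f_h=\sum_pz_h(p)\chi_p$, and for prescribed arrays put $\bar f_h=\sum_p\bar z_h(p)\chi_p$. For a polynomial $f=\sum f_{i,e}Y^{(i,e)}$, with $i\in\mathbb N^\nu$ and $e\in\mathbb N^d$, define
$$\langle f\rangle=\sum [i,e,0]\otimes f_{i,e}\in\mathcal D\otimes\mathcal A .$$

*The circuit.* We build a circuit over $\mathcal D\otimes\mathcal A$ with inputs $\langle f_h\rangle$, $h\ge0$. All its gates, inputs included, are homogeneous of degree 1 or 2 and have exponents in $[0,2D)$. A new gate is one of the following:

- an $F$-linear combination of two gates of equal degree;
- a product of two gates of degree 1;
- $xMx'$, where $M$ is a gate and each of $x,x'$ is 1, a generator or the inverse of a generator.

The terms of a gate with a given exponent in a given position are isolated by a polynomial in one $\mathrm{Ad}_X$, using $O(D)$ gates. One exponent can be changed by $\pm1$ with no other effect. For $l\le\nu$, multiply by $\sigma_l^{\pm1}$ on the left or by $T_l^{\pm1}$ on the right. For $l>\nu$, use the opposite sides. So any $F$-linear map acting on two exponent positions costs $O(D^5)$ gates.

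Let $f,f'$ have linear coefficients and degree below $D$ in each $Y_l$. Then $\langle ff'\rangle$ can be computed from $\langle f\rangle$ and $\langle f'\rangle$ with $O(D^5)$ gates. First swap the first and last blocks of exponents in $\langle f'\rangle$. Then multiply, using $[i,e,0][0,e',i']=[i,e+e',i']$. Finally apply $(i_l,i'_l)\mapsto(i_l+i'_l,0)$ for each $l$.

Scaling a variable, shifting an array along an axis, and reducing modulo the polynomials that vanish on the grid all act on one position at a time. Hence $O(D^7)$ gates suffice for the following outputs.

- (O1) $\prod_\alpha(\mathrm{Ad}_X-\alpha)\langle f_h\rangle$ for all $h,X$, where $\alpha$ runs over the distinct eigenvalues of $\mathrm{Ad}_X$ on the monomials of $\langle f_h\rangle$.
- (O2) $\langle f_h(Y)f_{h'}(\lambda^sY)-f_{h'}(\lambda^sY)f_h(Y)\rangle$ for all $h,h'$ and $s\in\{0,\dots,\kappa_1^2\}^\mu$. Here $\lambda^sY=(\lambda^{s_l}Y_l)_l$.
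- (O3) $\langle\sum_p q(p)\chi_p\rangle$ for each equation $q(p)=0$ of Lemma 3.

Every output vanishes in $\mathcal D\otimes\mathcal Q$.

*The instance.* Let $\mathcal N\subseteq\mathcal D\otimes\mathcal Q$ be spanned over $F$ by the products
$$(g_1M_1g_1^{-1})\cdots(g_tM_tg_t^{-1}),\tag{1}$$
where the $M_i$ are gates of total degree $L$ and the $g_i$ are monomials that together involve at most $\Lambda$ generators. On elements with exponents in $[0,2D)$, each $\mathrm{Ad}_X$ is invertible and satisfies a polynomial of degree $2D$. So the exponents of the $g_i$ may be restricted to $[0,2D)$, and $\dim\mathcal N=O(D^c)$.

Let $\beta$ range over the monomials of height at most $2LD$ and the conjugates of the elements $\langle\bar f_h\rangle\in\mathcal D$ by monomials. There are polynomially many such $\beta$. List the relations $(\beta\eta,\beta,\eta)$ for $\eta$ in a basis of $\{\eta\in\mathcal N:\beta\eta\in\mathcal N\}$.

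Form words from two kinds of letters: gates, of length 0, and *powers* $X^t$ of generators with $0<|t|<2D$, of length 1 and degree 0. Consider a word $u$ of degree $L$ whose powers involve at most $\Lambda$ generators. Its value in $\mathcal D\otimes\mathcal Q$ is $g\eta$, where $g$ is the product of its powers and $\eta$ has the form (1). We identify $u$ with the entry $(g,\eta)$ and write $\varphi(u)=g\varphi(\eta)$.

For admissible $\varphi$, the element $g\varphi(\eta)$ depends only on the product $g\eta$. Indeed, if $g\eta=g'\eta'\neq0$, then $g^{-1}g'$ is a scalar times a monomial of height at most $2LD$, because the exponents in $\eta,\eta'$ lie in $[0,2LD)$.

List all matrices $(u_au'_{a'})_{0\le a,a'\le\kappa}$ in which the $u_a$ have a common degree $i$, the $u'_{a'}$ have degree $L-i$, each word has length at most $(L+1)\Lambda$, and all their powers together involve at most $\Lambda$ generators. There are polynomially many. The construction is linear algebra in polynomial dimension.

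*Proof of (a).* Substitute a solution of the system and $z_0=1$. This gives a homomorphism $\mathcal D\otimes\mathcal Q\to\mathcal D$, and its restriction to $\mathcal N$ has all the stated properties.

*Proof of (b).* There are four steps.

*Step 1: a short word has nonzero value.* Call a word of degree $L$ reduced if its powers involve at most $\Lambda$ generators and no run of consecutive powers repeats a generator. By (1), $\varphi$ is nonzero on some reduced word. Let $u^*$ be a shortest one.

Suppose that $u^*=ux_1\cdots x_\kappa u'$ with powers $x_i$. Take the rows $ux_1\cdots x_a$ and the columns $x_{a'+1}\cdots x_\kappa u'$. The entries with $a<a'$ are shorter reduced words, so $\varphi$ vanishes on them. The diagonal entries equal $u^*$. This listed matrix therefore has rank $\kappa+1$, a contradiction. Since $u^*$ has at most $L+1$ runs, $|u^*|\le\kappa_1$.

*Step 2: an action of $\mathcal D\otimes\mathcal A$.* Set $\varphi=0$ on words of degree other than $L$. Now $\varphi$ is defined on all words of length at most $6\kappa_1$. For $r\le3\kappa_1$, any $\kappa+1$ rows and $\kappa+1$ columns of $H_r$ involve at most $\Lambda$ generators. So the rows of each degree have rank at most $\kappa$, and $1\le\operatorname{rank}H_r\le\kappa_1$ for $\kappa_1\le r\le3\kappa_1$.

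Thus Lemma 4 applies for some $r\in[\kappa_1,3\kappa_1-2]$. We obtain $R=\bigoplus_{i=0}^L R_i$, where $R_i$ is spanned by the short rows of degree $i$ and $\dim R_i\le\kappa$. The relations of $\mathcal D$, the relations between consecutive powers, and the definitions of the gates all involve words of length at most 2. Hence they hold on $R$, and the outputs act as zero.

By (O1), the operator of $\langle f_h\rangle$ is a sum of joint eigenvectors of the $\mathrm{Ad}_X$, one for each monomial $g$ of $\langle f_h\rangle$. Here we use that the exponents of these monomials fill a box. The eigenvector for $g$ is the operator of $g$ times an operator commuting with $\mathcal D$. Let the coefficient of $g$ in $\langle f_h\rangle$ act as the latter operator.

These coefficients form a basis of the linear forms in $\mathcal A$, so we have defined an action of $\mathcal D\otimes\mathcal A$. By induction, each gate acts as its value. Separating eigenvalues shows that every coefficient of every output acts as zero. Each variable maps $R_i$ into $R_{i+1}$, where $R_{L+1}=0$.

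Let $v$ be the row of the empty word. Comparing short columns gives
$$vX=Xv,\qquad v\langle f_h\rangle=\langle\bar f_h\rangle\,(vz_0)\tag{2}$$
for all generators $X$ and prescribed $h$. For the second identity, if the word $\langle f_0\rangle u'$ is $(g,\eta)$, then $\langle f_h\rangle u'$ is $(g,\,g^{-1}\langle\bar f_h\rangle g\,\eta)$, and the listed relations apply.

*Step 3: the variables commute.* Let $K_0$ be the centre of $K$, and put
$$R^0=\{y\in R: yX=Xy\text{ for all generators }X\}.$$
This $K_0$-space contains $v$ and is stable under $\mathcal A$.

Vectors of $R^0$ that are independent over $K_0$ are independent over $K$. To see this, take a shortest relation $y_1+\sum_{i>1}k_iy_i=0$. Acting by $X$ on the right and subtracting the left multiple by $X$ gives $\sum_{i>1}(k_iX-Xk_i)y_i=0$. So every $k_i$ is central. Consequently $\dim_{K_0}R^0\le\kappa_1$ and $\dim_{K_0}(R^0\cap R_i)\le\kappa$.

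Regard $f_h(Y)$ as a polynomial with coefficients in $\mathrm{End}_{K_0}(R^0)$. Fix $h'$, and let $\mathcal U_t$ be the $K_0(Y)$-span of the $f_{h'}(\lambda^sY)$ with $s\in\mathbb N^\mu$ and $\sum s_l\le t$. These spaces have dimension at most $\kappa_1^2$, so $\mathcal U_t=\mathcal U_{t+1}$ for some $t\le\kappa_1^2$.

This space is stable under each substitution $Y_l\mapsto\lambda Y_l$. It therefore contains every $f_{h'}(\lambda^sY)$, and by interpolation every coefficient of $f_{h'}$. By (O2), $f_h(Y)$ commutes with all of $\mathcal U_t$. Hence all variables commute on $R^0$.

By (O3), the quadratic equations act as zero. For prescribed $h$, write $\langle f_h\rangle-\langle\bar f_h\rangle z_0=\sum_g g\otimes q_g$. By (2), $\sum_g g\,(vq_g)=0$. The summands lie in distinct joint eigenspaces of the maps $y\mapsto X^{-1}(yX)$, so every $vq_g=0$. The $q_g$ span the forms $z_h(p)-\bar z_h(p)z_0$.

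Thus $q\mapsto vq$ is well defined on $\mathcal Q$. It is nonzero in degree $L$, because $vu^*=[u^*]\ne0$.

*Step 4: a Boolean solution.* Compose this map in degree $L$ with a suitable $K_0$-linear functional on $R^0$, and set $z_0=1$. We get a nonzero $F$-linear map $\psi$ from the polynomials of degree at most $L$ to $K_0$. It vanishes on all multiples, of degree at most $L$, of the equations and of the forms $z_h(p)-\bar z_h(p)$. The matrix $(\psi(qq'))$, indexed by monomials of degree at most $L/2=3\kappa$, has rank at most $\dim_{K_0}(R^0\cap R_{3\kappa})\le\kappa$.

Take a monomial of least degree $t$ on which $\psi$ is nonzero. By the Boolean equations it is a product $z_S$ of distinct variables. For $A,A'\subseteq S$ of size $\lfloor t/2\rfloor$, we have $\psi(z_Az_{S\setminus A'})=\psi(z_{A\cup(S\setminus A')})$, which is nonzero exactly when $A=A'$. So $t\le\binom t{\lfloor t/2\rfloor}\le\kappa$.

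Now take the variables as letters of length 1. For $\kappa\le r\le3\kappa$, the matrices $H_r$ of $\psi$ have rank between 1 and $\kappa$, so Lemma 4 applies again. It gives commuting idempotent operators on a nonzero space that satisfy the whole system. Their eigenvalues on a common eigenvector are a solution over $\mathbb F_2$. ∎

## 4 Hardness Result for Subspaces

This section replaces rank over $K$ by dimension over a finite field. A *test* on a space $E$ is a linear map defined on $E^b$, where $b$ is a constant.

**Lemma 6** *Let $\kappa,c$ be as in Theorem 5. From a 3CNF formula one can compute in polynomial time an integer $G_0=\Theta(D^d)$, an $F$-space $E$, and a list of $F$-linear tests that includes the projection onto the first input. The space $E$ and the targets of the tests have dimension $O(G_0D^c)$. Moreover:*

*(a) If the formula is satisfiable, some subspace $W$ of dimension $G_0$ has $\dim A(W^b)\le2G_0$ for all tests $A$.*

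*(b) If some subspace $W$ of dimension at least $G_0/8$ has $\dim A(W^b)\le\kappa G_0$ for all tests $A$, the formula is satisfiable.*

**Proof.** Let $D_1=\Theta(D)$ bound all heights in Theorem 5. Put $j=4dD_1$, $w=\omega j$ and $G_0=w^d$, where $\omega$ is a large integer constant chosen below.

The algebra $\mathcal D$ acts on Laurent polynomials and rational functions in $T$: each $T_l$ acts by multiplication, and $\sigma_l$ substitutes $\lambda T_l$ for $T_l$. Let $E$ be the space of admissible maps from $\mathcal N$ to Laurent polynomials whose values have all exponents in $[-2w,2w)$.

For $p\in(F^*)^d$, the *window* of a Laurent polynomial $x$ at $p$ is $(x(\lambda^sp))_{s\in[0,j)^d}$. For each $p$ there are two kinds of *basic tests*.

- The first maps $\varphi\in E$ to the windows of $\varphi(\eta)$, for $\eta$ in a basis of $\mathcal N$.
- The second, for a listed matrix $(g_{aa'},\eta_{aa'})$, maps $(\varphi_0,\dots,\varphi_\kappa)$ to the windows of $\sum_{a'}g_{aa'}\varphi_{a'}(\eta_{aa'})$, for $0\le a\le\kappa$.

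The tests are the projection and, for each basic test, the direct sum of $\omega^d$ copies of it on separate inputs. We take $b=(\kappa+1)\omega^d$ and ignore unused inputs.

*Proof of (a).* Let $W$ consist of the maps $\eta\mapsto\varphi^*(\eta)x$, where $x$ has exponents in $[0,w)$. Since $\varphi^*$ takes the value 1, $\dim W=G_0$.

On $W$, a basic test outputs windows of polynomials $rx'$, for fixed elements $r$ of height at most $D_1$ and a single polynomial $x'$ that depends on the input. The output is a linear function of the values $x'(\lambda^sp)$, $s\in[-D_1,j+D_1)^d$. Its dimension is at most $(j+2D_1)^d\le2j^d$.

*Proof of (b).* We construct the map required in Theorem 5(b). Let $\mathcal D'\subseteq K$ be the ring of operators $\sum_sq_s(T)\sigma^s$ with rational coefficients. The *order* of an operator is the largest $|s_l|$ that occurs in it.

The space $\mathcal M=\mathrm{Hom}_F(W,F(T))$ is a left $\mathcal D'$-module of dimension $\dim W$ over $F(T)$. Each $\eta\in\mathcal N$ defines $\hat\eta\in\mathcal M$ by $\hat\eta(\varphi)=\varphi(\eta)$, and $\eta\mapsto\hat\eta$ is admissible.

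A basic test on $W$ has rank at most $\kappa j^d$. It is the value at $T=p$ of a matrix of Laurent polynomials of height $O(D)$. A minor of size $\kappa j^d+1$ has height $O(D^{d+1})$ and vanishes on $(F^*)^d$, so it is zero. This gives two facts.

(i) The elements $\sigma^s\hat\eta$, with $s\in[0,j)^d$ and $\eta\in\mathcal N$, span at most $\kappa j^d$ dimensions over $F(T)$.

(ii) For each listed matrix there are $Q_0,\dots,Q_\kappa\in\mathcal D'$ of order at most $j$, not all zero, with $\sum_aQ_ag_{aa'}\hat\eta_{aa'}=0$ for all $a'$.

Call $\eta_1,\dots,\eta_t$ *$J$-independent* if the $\hat\eta_l$ satisfy no nontrivial linear relation with coefficients of order at most $J$. Let $t(J)$ be the largest size of such a family. By (i), $t(j)\le\kappa$. Put $\xi=4d(\kappa+3)$ and $j_i=(\xi+1)^ij$.

We claim that $t(j_\kappa)\ge1$ if $\omega$ is large. Fix a basis of $\mathcal N$. Order the pairs $(s,\eta)$, with $s\in\mathbb N^d$ and $\eta$ in the basis, by the graded lexicographic order of $s$ and then by $\eta$. Let $\Delta_\eta$ be the set of $s$ for which $\sigma^s\hat\eta$ is outside the $F(T)$-span of its predecessors. Applying $\sigma_l$ to a dependence shows that $\Delta_\eta$ is closed downwards.

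The operator $\prod_{-2w\le e<2w}(\sigma_l-\lambda^e)$ kills $\hat\eta$, so $\Delta_\eta\subseteq[0,4w)^d$. Polynomials in the $\sigma_l$ isolate each term of $\varphi(\eta)$, so the $\sigma^s\hat\eta$ span $\mathcal M$. Hence $\sum_\eta|\Delta_\eta|=\dim W$.

Suppose that $t(j_\kappa)=0$, and put $J=3j_\kappa$. Each $\hat\eta$ is killed by a nonzero operator with exponents $s\in[0,J)^d$. So $\Delta_\eta$ misses a point of this cube, and each of its points has a coordinate below $J$. In the tiling by cubes of side $J$, it meets at most $d\lceil4w/J\rceil^{d-1}$ cubes, each in at most $|\Delta_\eta\cap[0,J)^d|$ points. Applying (i) to the $(J/j)^d$ translates of $[0,j)^d$ gives $\sum_\eta|\Delta_\eta\cap[0,J)^d|\le\kappa J^d$. Therefore
$$\dim W\le d\kappa J^d\lceil4w/J\rceil^{d-1}<w^d/8$$
when $\omega$ is large in terms of $d$ and $\kappa$. This contradiction proves the claim.

It follows that $t(j_i)=t(j_{i+1})=t\ge1$ for some $i<\kappa$. Fix a $j_{i+1}$-independent family $\eta_1,\dots,\eta_t$. Every $\eta\in\mathcal N$ then satisfies a relation
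$$P_\eta\hat\eta=\sum_lP_{\eta,l}\hat\eta_l,\qquad P_\eta\ne0,$$
of order at most $j_i$. Choose one for each $\eta$, taking $\hat\eta_1=\hat\eta_1$ for $\eta_1$. Define $\psi(\eta)=P_\eta^{-1}P_{\eta,1}\in K$. Then $\psi(\eta_1)=1$.

Consider any relation $\sum_{a=1}^eQ_a\hat\zeta_a=0$ with $\zeta_a\in\mathcal N$, $e\le\kappa+2$ and order at most $2j$. We show that $\sum_aQ_a\psi(\zeta_a)=0$. Seek operators $B,B_1,\dots,B_e$ of order at most $\xi j_i$ with $BQ_a=B_aP_{\zeta_a}$ for all $a$. This homogeneous linear system over $F(T)$ has $(e+1)(2\xi j_i+1)^d$ unknowns and at most $e(2\xi j_i+4j_i+1)^d$ equations. By the choice of $\xi$ it has a nonzero solution, and $B\ne0$ because $\mathcal D'$ is a domain.

The relation $\sum_l\big(\sum_aB_aP_{\zeta_a,l}\big)\hat\eta_l=0$ has order at most $j_{i+1}$, so it is trivial. Thus
$$B\sum_aQ_a\psi(\zeta_a)=\sum_aB_aP_{\zeta_a,1}=0,$$
as required.

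Apply this to the relations expressing $F$-linearity, to the listed relations, and to (ii). We find that $\psi$ is admissible and maps every listed matrix to one with dependent rows. By Theorem 5, the formula is satisfiable. ∎

Theorem 1 produces subspaces over $\mathbb F_2$, so we need the corresponding statement over that field.

**Lemma 7** *For every integer $\kappa'\ge1$ there is a constant $c$, independent of $\nu$, with the following property. From a 3CNF formula one can compute in polynomial time an integer $G=\Theta(N^{2/3}\log N)$, an $\mathbb F_2$-space $E$, and a list of tests that includes the projection onto the first input. All spaces have dimension $O(GD^c)$ over $\mathbb F_2$. Moreover:*

*(a) If the formula is satisfiable, some subspace $W$ of dimension $G$ has $\dim A(W^b)\le2G$ for all tests $A$.*

*(b) Otherwise every $\mathbb F_2$-subspace $W$ of dimension at least $G/4$ has $\dim A(W^b)>\kappa'G$ for some test $A$.*

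**Proof.** Apply Lemma 6 with $\kappa=\kappa'+1$, let $b_0$ be its number of inputs, and put $G=G_0\log_2|F|$. All dimensions are now over $\mathbb F_2$. Let $t_0=16b_0\kappa'$. For every choice of $\alpha_1,\dots,\alpha_{2^{t_0}}\in F$ and every old test, form a new test by replacing each input with a sum $\sum_i\alpha_ix_i$ of separate new inputs. Part (a) still holds, because its subspace is an $F$-space.

Suppose that $W$ violates (b). Let $d_t$ be the largest dimension of a sum of $2^t$ scalar multiples of $W$. The tests derived from the projection give $G/4\le d_0\le\dots\le d_{t_0}\le\kappa'G$. So $d_{t+1}\le d_t+G/(16b_0)$ for some $t<t_0$. Let $W'$ be a sum attaining $d_t$. Define
$$\operatorname{dist}(V,V')=2\dim(V+V')-\dim V-\dim V',\qquad \Phi(V)=\mathbb E_{\alpha\in F^*}\operatorname{dist}(V,\alpha W').$$
Then $\Phi(W')\le G/(8b_0)$.

We have $\Phi(V+V')+\Phi(V\cap V')\le\Phi(V)+\Phi(V')$, so $\Phi$ has a unique largest minimizer $V$. Since $\Phi$ is invariant under $F^*$, so is $V$. Thus $V$ is an $F$-space, and $\operatorname{dist}(V,W')=\Phi(V)\le G/(8b_0)$.

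It follows that $\dim V\ge G/8$ and that every old test satisfies $\dim A(V^{b_0})\le\dim A(W'^{b_0})+G/8\le\kappa G$. By Lemma 6, the formula is satisfiable. ∎

## 5 Inapproximability Result

This section turns the gap for subspaces into a gap for unions of sets, and then into one for intersections.

**Theorem 8** *Fix an integer $C\ge2$ and $\delta>0$. In deterministic time $2^{O(N^{2/3+\delta})}$, a 3CNF formula with $N$ clauses can be converted into $m$ subsets of a set $U$ and integers $k,\ell$, with $\log\ell=\Theta(N^{2/3}\log N)$ and $m,|U|\le2^{(\log\ell)^{1+\delta}}$, such that:*

*(a) If the formula is satisfiable, some $k$ of the subsets have a union of size at most $\ell$.*

*(b) Otherwise every $k$ of them have a union of size greater than $\ell^C$.*

**Proof.** Put $\Gamma=3C$ and apply Lemma 7 with $\kappa'=4\Gamma(\Gamma+1)$. Since $c$ does not depend on $\nu$, we can take $\nu$ so large that $D^c=O(N^{\delta/2})$. This fixes $b$. Then choose a small constant $\theta>0$ and a large integer constant $t$, in this order.

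Let $U$ be the set of pairs $(A,y)$, where $A$ is a test and $y$ lies in its target. For each $x\in E^t$ create the subset
$$U_x=\{(A,A(y_1,\dots,y_b)) : A\text{ a test},\ y_1,\dots,y_b\in\operatorname{span}_{\mathbb F_2}(x_1,\dots,x_t)\}.$$
Put $k=2^{tG}$ and $\ell=2^{3G}$. The bounds on size and time follow from Lemma 7. For (a), choose all $x\in W^t$. Each of the polynomially many tests contributes at most $2^{2G}$ elements to the union.

For (b), suppose that the formula is unsatisfiable and that some $k$ subsets have a union of size at most $2^{\Gamma G}$. Pick one of their indices uniformly and permute its coordinates at random. This gives an exchangeable sequence $X_1,\dots,X_t$ of entropy at least $tG$. Any fixed test applied to sums of the $X_i$ takes at most $2^{\Gamma G}$ values. By the projection test, so does any such sum itself.

*Nearly independent sums.* The numbers $h_a=\mathbf H(X_{a+1}\mid X_1,\dots,X_a)$ are nonincreasing, are at most $\Gamma G$, and add up to at least $tG$. Hence $h_a\ge3G/4$ for $a\le t/(4\Gamma)$. Put $r_0=\lceil\Gamma/\theta\rceil$ and $B=2b\,2^{r_0}$. If $t$ is large, some $a$ satisfies $a+B\le t/(4\Gamma)$ and $h_a-h_{a+B}\le\theta G/B$.

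From now on all entropies are also conditioned on $X^0=(X_1,\dots,X_a)$. For the next $B$ coordinates, the sum of the individual entropies exceeds the joint entropy by at most $\theta G$. By data processing, the same holds for sums over disjoint groups of these coordinates.

The sum of $2^r$ of them has an entropy $e_r$ between $h_{a+B}\ge3G/4$ and $\Gamma G$. So $e_{r+1}\le e_r+\theta G$ for some $r<r_0$. Put $h=e_r$, and let $Y_1,\dots,Y_{2b}$ be sums over disjoint groups of size $2^r$. For $i\ne i'$,
$$\mathbf H(Y_i)=h,\qquad \mathbf H(Y_1,\dots,Y_{2b})\ge2bh-\theta G,\qquad |\mathbf H(Y_i+Y_{i'})-h|\le\theta G.\tag{3}$$
Below, the constants in $O(\theta G)$ depend only on $b$.

*Finding subspaces.* Let $Z_i=Y_i+Y_{b+i}$ for $i\le b$. Apply Theorem 1 for each value of $X^0$. We get subspaces $W_i$, determined by $X^0$ and $Z_i$, for which $\rho_i=\rho[(Y_i\mid X^0,Z_i);U_{W_i}]$ has mean at most $55\theta G$.

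For any variable $Y$ and subspace $W$, with $U_W$ independent of $Y$, we have $\mathbf H(Y+U_W)=\mathbf H(Y\bmod W)+\dim W\ge\mathbf H(Y)$. So both $\mathbf H(Y\bmod W)$ and $|\dim W-\mathbf H(Y)|$ are at most $2\rho[Y;U_W]$. With (3), this gives
$$\mathbf H(Y_i\bmod W_i\mid Z_i)=O(\theta G),\qquad \mathbb E\dim W_i=h+O(\theta G),\qquad \dim W_i\le\Gamma G+2\rho_i.\tag{4}$$

Write $Y=(Y_1,\dots,Y_b)$, $Z=(Z_1,\dots,Z_b)$ and $W=W_1\times\dots\times W_b$. By (3), $\mathbf H(Y\mid Z)\ge bh-O(\theta G)$. Let $A$ be any linear map determined by $X^0$ and $Z$. The values $AY$ and $Y\bmod W$ determine $Y$ modulo $W\cap\ker A$. Therefore
$$\mathbf H(Y\mid Z)\le\mathbf H(AY\mid Z)+\mathbf H(Y\bmod W\mid Z)+\mathbb E[\dim W-\dim A(W)],$$
and by (4),
$$\mathbb E\dim A(W)\le\mathbf H(AY\mid Z)+O(\theta G).\tag{5}$$

*The contradiction.* Take $A(y)=y_1+y_i$ in (5), for $i\neq1$. By (3) and (4), $\mathbb E[\dim(W_1+W_i)-\dim W_i]=O(\theta G)$.

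Next let $A$ be a test maximizing $\dim A(W_1^b)$, and call this maximum $\Xi$. We have
$$\Xi\le\dim A(W)+\sum_i\big(\dim(W_1+W_i)-\dim W_i\big).$$
By (5), $\mathbb E\,\Xi\le\Gamma G+O(\theta G)\le(\Gamma+1)G$.

By Lemma 7(b), $\dim W_1\ge G/4$ implies $\Xi>\kappa'G$. By Markov's inequality this has probability at most $1/(4\Gamma)$. The last bound in (4) now gives
$$\mathbb E\dim W_1\le G/4+G/4+O(\theta G).$$
But (4) also gives $\mathbb E\dim W_1\ge3G/4-O(\theta G)$. This is impossible for small $\theta$. ∎

A random change of the ground set now matches the guarantee of Theorem 2.

**Theorem 9** *Assume (H), and fix $0<\gamma<1$ and $\epsilon,\delta>0$. No probabilistic polynomial time algorithm distinguishes MSI instances with $\mathrm{OPT}\ge n-n^\gamma$ from those with $\mathrm{OPT}\le n^{1-\gamma+\epsilon}$. This holds even when $m\le2^{(\log n)^{1+\delta}}$.*

**Proof.** We may assume that $\epsilon<\gamma$ and $\delta\le\delta_0$. Apply Theorem 8 with $C\ge3/\epsilon$, and let $\mathcal E$ be a new set of $n=\ell^C$ elements. Let $p$ be a power of two between $n^{\gamma-1}/(20\ell)$ and $n^{\gamma-1}/(10\ell)$. Join each element of $U$ to each element of $\mathcal E$ independently with probability $p$. Let $S_x$ be the set of elements of $\mathcal E$ with no neighbour in $U_x$, and keep the same $k$.

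If the formula is satisfiable, some $k$ of the $U_x$ cover at most $\ell$ elements. The expected number of their neighbours is at most $\ell pn\le n^\gamma/10$. So $\mathrm{OPT}\ge n-n^\gamma$ with probability at least $9/10$.

Suppose that the formula is unsatisfiable, and put $\tau=\lceil(\ell+2)/p\rceil\le n^{1-\gamma+\epsilon}$. Every $k$ of the $U_x$ cover at least $n$ elements. If $\mathrm{OPT}\ge\tau$, there are therefore $n$ elements of $U$ and $\tau$ elements of $\mathcal E$ with no edge between them. Since $\ln|U|\le\ell$, this has probability at most
$$|U|^n\,2^n\,e^{-pn\tau}\le(2/e^2)^n.$$

A distinguishing algorithm, with its error reduced by repetition, would thus decide 3SAT in time $2^{O(N^{2/3+\delta})}$, contrary to (H). ∎

Theorems 8 and 9 also give the result for the minimization problem.

**Corollary 10** *Assume (H), and fix $0<\epsilon<1$ and $C\ge1$. No probabilistic polynomial time algorithm approximates Minimum $k$-Union within $n^{1-\epsilon}$, where $n$ is the number of elements. No such algorithm finds $k$ sets whose union has size at most $u^C$, where $u$ is the size of the smallest union.*

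**Proof.** Use Theorem 9 with $\epsilon/2$ and $\epsilon/4$ in place of $\gamma$ and $\epsilon$, and complement the subsets. The smallest union has size at most $n^{\epsilon/2}$ in one case and at least $n-n^{1-\epsilon/4}\ge n/2$ in the other. The second statement follows from Theorem 8. ∎
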